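\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\kg}{\kappa^{\mathrm{gauss}}}
\newcommand{\kd}{\kappa^{\mathrm{der}}}
\newcommand{\ERR}{\mathrm{ERR}}
\newcommand{\F}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Fourier Error Estimates for Additive Kernels:\\ Lower Bounds, Data Scaling, and Kernel Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
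\maketitle

\begin{abstract}
Products with dense kernel matrices and their derivatives dominate the cost of many kernel methods. For additive Gaussian kernels they can be accelerated by the non-equispaced fast Fourier transform (NFFT), once each sub-kernel is replaced by a trigonometric polynomial with $m^d$ terms. Wagner, Nestler and Stoll bounded the error of this step for $d=3$ by a quantity of order $1/m$. We give explicit estimates for the Gaussian kernel and its derivative kernel in every dimension and on every box $[-b,b]^d$ within the period. We also prove lower bounds, valid for all choices of Fourier coefficients, that match these estimates uniformly in the length-scale and the grid size. On the full period this gives the exact order of the error and shows that the usual FFT coefficients are optimal up to a constant. On smaller boxes the convergence is exponential. If the scaling of the data is optimized too, the smallest possible error for the Gaussian is $m^{\mathcal O(1)}(C_*\varrho/m)^{m/2}$, where $\varrho$ measures the extent of the data in units of the length-scale and $C_*\approx0.357$.
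\end{abstract}

\section{Introduction}

Support vector machines and Gaussian processes are often trained with iterative solvers, which spend most of their time on products with a dense kernel matrix. When the length-scale $\ell$ is learned as well, products with the derivative of this matrix are also needed. Additive kernels are well suited to Fourier acceleration, because each of their sub-kernels depends on a small number $d$ of features. In the Gaussian case, with $a:=1/(2\ell^2)$, the functions to be approximated are
\[
\kg(\bm r)=\e^{-a\|\bm r\|_2^2},\qquad
\kd(\bm r)=\frac\ell2\,\frac{\partial\kg}{\partial\ell}(\bm r)=a\|\bm r\|_2^2\,\e^{-a\|\bm r\|_2^2}.
\]
This paper determines how accurately they can be represented on a box $[-b,b]^d$ by $1$-periodic trigonometric polynomials with a grid of $m^d$ frequencies.

NFFT-based fast summation goes back to Potts, Steidl and Nieslony \cite{PS,PSN}. Wagner, Nestler and Stoll \cite{WNS} apply it to additive kernels and analyze equispaced interpolation for $d=3$, $b=1/2$ and
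\[
\eta:=\frac{\ell\pi m}{\sqrt2}=\frac{\pi m}{2\sqrt a}\ge1 .
\]
Their bounds for $\kg$ and $\kd$ consist of terms that decay like $\e^{-\eta^2}$ and terms that decay algebraically. For fixed $\ell$ and large $m$, the bound for $\kg$ behaves like
\begin{equation}\label{eq:WNS}
\frac{102}{\pi^2}\,\frac{\e^{-1/(8\ell^2)}}{\ell^2m}\quad(\ell<\tfrac12),\qquad
\frac{204}{\pi^2}\,\frac{\e^{-1/2}}{\ell m}\quad(\ell\ge\tfrac12).
\end{equation}
Estimates for Mat\'ern kernels follow in \cite{WXNXS}.

Faster convergence is possible if the data occupy only part of the period. One option is to sample the Fourier transform of the Gaussian, as in Kunis, Potts and Steidl \cite{KPS}. For this choice, with frequencies $|k_j|\le m/2$ and $\ell\le2b/\sqrt\pi$, Barnett, Greengard and Rachh \cite[Theorem~2]{BGR} prove a bound that reads
\begin{equation}\label{eq:BGR}
2d\,3^d\,\e^{-a(1-b)^2}+2d\,4^d\,\e^{-\eta^2}
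\end{equation}
in our normalization. Since $a\eta^2=\pi^2m^2/4$, no scaling of the data brings \eqref{eq:BGR} below $\e^{-\pi m/2}$. Zhu and Li \cite{ZL} derive related estimates for a sine basis. Frequencies off a grid, such as Gauss--Hermite nodes \cite{MK}, lead to a different approximation problem, which we do not consider.

Another option is Fourier extension. Huybrechs \cite{H} and Adcock and Huybrechs \cite{AH} obtain the rate $\tan^m(\pi b/2)$ for a fixed, sufficiently analytic function, with an unspecified constant that depends on the function. Our change of variables and our interpolation nodes come from this theory; see also Bos and Vianello \cite{BV}. A rate for a fixed function does not show how the error depends on $\ell$, nor how the data should be scaled. For algebraic polynomials, which correspond to the limit $b\to0$, Aggarwal and Alman \cite{AA} determine the best error up to polynomial factors by a saddle point analysis of Chebyshev coefficients.

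We also estimate expansion coefficients. In the trigonometric setting two saddle points compete. We show that every coefficient is exactly a sum or a difference of two positive terms, one for each saddle point, and we bound these terms from both sides. Section~\ref{sec:nfft} describes the approximation, Section~\ref{sec:error} contains the error estimates, and Section~\ref{sec:scaling} evaluates them for different scalings of the data.

\subsection*{Main Contributions}

The following results are, as far as we know, new.
\begin{itemize}
\item Explicit error estimates for both kernels and all $d$, $\ell$, $m$ and $b\le1/2$, with lower bounds for arbitrary Fourier coefficients (Theorems~\ref{thm:gauss} and~\ref{thm:der}). For $b<1/2$ both exponents in \eqref{eq:BGR} are improved, and the new exponents are optimal.
\item The exact order of both errors in the setting of \cite{WNS}, and optimality of the coefficients used there up to an absolute constant (Corollary~\ref{cor:cube}).
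\item The optimal scaling of the data and the resulting superexponential rate, including the constant in its base (Theorem~\ref{thm:scaling}).
\end{itemize}

\section{NFFT-Accelerated Kernel Vector Products}\label{sec:nfft}

Throughout, $m$ and $M$ are even integers that are at least $4$. Unless stated otherwise, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only positive absolute constants.

\subsection{Fourier Theory}

Fast summation replaces a kernel $\kappa$ by
\[
\kappa_\F(\bm r)=\sum_{\bm k\in\mathcal I_m}\hat c_{\bm k}\,\e^{2\pi\ii\bm k^\intercal\bm r},\qquad
\mathcal I_m:=\{-\tfrac m2,\dots,\tfrac m2-1\}^d .
\]
The sums $\sum_jv_j\kappa_\F(\bm x_i-\bm x_j)$ are then evaluated by an adjoint NFFT, a multiplication by the $\hat c_{\bm k}$, and an NFFT. Set $\kappa_\ERR:=\kappa-\kappa_\F$. Each sum differs from the exact one by at most $\|\bm v\|_1\|\kappa_\ERR\|_\infty$, and the errors of several sub-kernels add up. As in \cite{WNS}, we do not include the error of the NFFT itself.

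\subsection{Scaling the Data}

We assume that all differences $\bm x_i-\bm x_j$ lie in $[-b,b]^d$, where $0<b\le1/2$, and we take $\|\cdot\|_\infty$ over this box. The estimates of \cite{WNS} concern $b=1/2$, whereas the prescaling in \cite[Section~3.2]{WNS} yields $b=1/(2\sqrt d)$. Multiplying the data and $\ell$ by a common factor does not change the kernel matrix. Hence $b$ may be chosen freely, as long as
\[
\varrho:=ab^2
\]
is kept fixed. We compare all estimates with the best possible error
\[
E_m(\kappa):=\inf_{\hat c\in\mathbb C^{\mathcal I_m}}\Bigl\|\kappa-\sum_{\bm k\in\mathcal I_m}\hat c_{\bm k}\,\e^{2\pi\ii\bm k^\intercal\bm r}\Bigr\|_\infty .
\]

\subsection{Choosing the Fourier Coefficients}

Put $\sigma:=\sin\pi b$ and $\gamma:=\cos\pi b$. The function
\[
\vt(x):=\arcsin\frac{\sin\pi x}{\sigma}
\]
maps $[-b,b]$ onto $[-\pi/2,\pi/2]$. Since $\cos2\vt$ is an affine function of $\cos2\pi x$, cosine polynomials in $2\vt$ are cosine polynomials of the same degree in $2\pi x$, and conversely. For an even continuous function $u$ let
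\[
c_k(u):=\frac1\pi\int_{-b}^bu(x)\,\e^{2\ii k\vt(x)}\dd\vt(x).
\]
If these coefficients are absolutely summable, then $u=c_0(u)+2\sum_{k\ge1}c_k(u)\cos2k\vt$ on $[-b,b]$.

Let $u_\F$ be the cosine polynomial of degree less than $m/2$ that interpolates $u$ at the points
\[
x_j=\frac1\pi\arcsin\Bigl(\sigma\sin\frac{(2j-1)\pi}{2m}\Bigr),\qquad j=1,\dots,m/2.
\]
Its Fourier coefficients can be computed in $\mathcal O(m^2)$ operations. The interpolant of $\cos2k\vt$ is zero for $k=m/2$. For larger $k$ it is zero or $\pm\cos2k'\vt$ with $k'<m/2$. Therefore
\begin{equation}\label{eq:alias}
\|u-u_\F\|_\infty\le2|c_{m/2}(u)|+4\sum_{k>m/2}|c_k(u)|.
\end{equation}
With $f(x):=\e^{-ax^2}$ and $g(x):=ax^2\e^{-ax^2}$ we define
\[
\kg_\F(\bm r):=\prod_{j=1}^df_\F(r_j),\qquad
\kd_\F(\bm r):=\sum_{j=1}^dg_\F(r_j)\prod_{i\ne j}f_\F(r_i).
\]
Both have their frequencies in $\mathcal I_m$. For $b=1/2$ the $c_k(u)$ are the ordinary Fourier coefficients, and the FFT interpolant satisfies \eqref{eq:alias} by the aliasing formula. Our error estimates use no other property of $u_\F$. \emph{For $b=1/2$ they therefore also hold for the approximation of \cite{WNS}.}

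\section{Fourier Error Estimates}\label{sec:error}

The estimates involve the functions
\[
G(x):=\operatorname{arcosh}\frac{\sin\pi x}{\sigma}\quad(b\le x\le1-b),\qquad
H(y):=\operatorname{arsinh}\frac{\sinh\pi y}{\sigma}\quad(y\ge0).
\]
The maximum $G_0:=G(1/2)$ of $G$ satisfies $\tanh G_0=\gamma$ and $\e^{-G_0}=\sigma/(1+\gamma)=\tan(\pi b/2)$. The exponential size of the error is given by
\begin{equation}\label{eq:AB}
A_m:=\min_{1/2\le x\le1-b}\e^{-ax^2-mG(x)},\qquad
B_m:=\min_{y>0}\e^{ay^2-mH(y)}.
\end{equation}
Let these minima be attained at $X_m$ and $Y_m$, and set
\[
\lambda_m:=\sqrt a\,Y_m,\qquad w_m:=\frac{1+3\sqrt{\gamma m}}{2m}<1 .
\]
With the convention $\coth0=\infty$, define
\[
U_m:=\frac{4aw_m}{\pi m}\min\{\coth G(X_m),\,2m+1\}\,A_m,\qquad
V_m:=\frac{4\sqrt{\lambda_m^2+1/2}}{\sqrt\pi\,m}\coth\bigl(H(Y_m)\bigr)\,B_m,
\]
and
\begin{equation}\label{eq:eps}
\eps_m:=U_m+V_m,\qquad
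\eps_m':=(1+aX_m^2+aw_m)\,U_m+(2+\lambda_m^2)\,V_m .
\end{equation}
We shall see that $\eps_m$ describes the error for $\kg$, and $\eps'_m$ the error for $\kd$.

\subsection{Estimates for the Univariate Coefficients}

We begin with some elementary facts. The derivative $H'(y)=\pi\cosh\pi y/(\cosh^2\pi y-\gamma^2)^{1/2}$ is nonincreasing, and
\begin{equation}\label{eq:H}
\pi\le H'(y)\le\pi\coth\pi y,\qquad
\tanh H(y)\le yH'(y)\le H(y),\qquad
2\sinh\pi y\le\sigma\e^{H(y)}\le\e^{\pi y}.
\end{equation}
The point $Y_M$ solves $2aY_M=MH'(Y_M)$. Thus each of $Y_M$, $\lambda_M$ and $H(Y_M)$ increases with $M$, while its quotient by $M$ is nonincreasing. We use this monotonicity repeatedly. From \eqref{eq:H} and $\coth t\le1+1/t$ we also get
\begin{equation}\label{eq:lambda}
\eta\le\lambda_m,\qquad\lambda_m^2\le\frac m2+\eta\lambda_m,\qquad
\tanh H(Y_M)\le\frac{2\lambda_M^2}M\le H(Y_M).
\end{equation}

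If $b<1/2$, the derivative of $ax^2+MG(x)$ equals $a$ at $1/2$ and tends to $-\infty$ at $1-b$. So $X_M$ is an interior stationary point. With $R:=(\sin^2\pi X_M-\sigma^2)^{1/2}$, this means $2aX_MR=\pi M|\cos\pi X_M|$, which is trivially true for $b=1/2$ as well. If $a\le4\pi M$, it follows that $|\cos\pi X_M|\le8R$. Since $R^2+\cos^2\pi X_M=\gamma^2$, we obtain
\begin{equation}\label{eq:R}
\gamma/9\le R\le\tanh G(X_M)\le\gamma\qquad\text{if }a\le4\pi M .
\end{equation}
The last inequality in \eqref{eq:R} holds for every $a$. Finally, \eqref{eq:AB} shows for $M'\ge M$ that
\begin{equation}\label{eq:shift}
\e^{-(M'-M)G_0}A_M\le A_{M'}\le A_M,\qquad
\e^{-(M'-M)H(Y_{M'})}B_M\le B_{M'}\le B_M .
\end{equation}

\begin{lemma}[Comparison of the two terms]\label{lem:compare}\leavevmode
\begin{enumerate}
\item[(a)] If $a\ge2\pi M$, then $A_M\le\e^{-3a/16}B_M$ and $(1+a)U_M\lesssim V_M$.
\item[(b)] If $Y_M\ge2$, then $a\le M$ and $(2+\lambda_M^2)V_M\lesssim U_M$.
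\item[(c)] We always have $\eps_{M+4}\gtrsim b^4\eps_M$ and $\eps'_{M+4}\gtrsim b^4\eps'_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $x=1/2$ gives $A_M\le\sigma^M\e^{-a/4}$. By \eqref{eq:H}, $B_M\ge\sigma^M\e^{-\pi^2M^2/(4a)}\ge\sigma^M\e^{-a/16}$. The second claim follows from $U_M\lesssim aA_M$ and $V_M\ge B_M/M\ge B_M/a$.

(b) Write $Y=Y_M$. By \eqref{eq:H}, $\pi M\le2aY\le1.001\pi M$. Hence $a\le M$, $\lambda_M^2\asymp MY$ and $a(1+Y^2)\le0.63\pi MY$. Moreover,
\[
A_M\ge\e^{-a}\Bigl(\frac\sigma2\Bigr)^M,\qquad
B_M\le\e^{aY^2}\Bigl(\frac{\sigma}{2\sinh\pi Y}\Bigr)^M,\qquad
\sinh\pi Y\ge\e^{0.88\pi Y}.
\]
Thus $B_M\le\e^{-\pi MY/4}A_M$. This suffices, because $U_M\ge A_M/(MY)$ and $(2+\lambda_M^2)V_M\lesssim(MY)^{3/2}B_M$.

(c) If $a\le4\pi M$, then \eqref{eq:R}, \eqref{eq:shift} and $\e^{-G_0}\ge b$ give $U_{M+4}\gtrsim b^4U_M$. If $Y_M\le2$, then $Y_{M+4}\le4$ and $H(Y_{M+4})\le2H(Y_M)$. Together with \eqref{eq:shift} and $\e^{-H(4)}\gtrsim b$, this gives $V_{M+4}\gtrsim b^4V_M$. By (b), at least one of the two conditions holds. If one fails, then by (a) or (b) the corresponding term is dominated by the other one, both in $\eps_M$ and in $\eps'_M\asymp(1+a)U_M+(2+\lambda_M^2)V_M$.
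\end{proof}

Next we continue $\vt$ into the complex plane. The result is a classical comb map, see \cite{EY}. We prove the properties that we need.

\begin{lemma}[Conformal map]\label{lem:map}
The function $\vt$ extends holomorphically to the upper half-plane and continuously to its closure, with $\vt(\ii y)=\ii H(y)$ for $y\ge0$ and $\vt(x)=\pi/2+\ii G(x)$ for $b\le x\le1-b$. For $z=x+\ii y$ with $y\ge0$,
\begin{gather}
|\Re\vt(z)-\pi x|\le\pi(\tfrac12-b),\qquad\pi y\le H(y)\le\Im\vt(z)\le\pi y+G_0,\label{eq:map1}\\
H(y)\ge G_0+\pi y-\gamma\qquad\text{if }\pi y\ge\gamma.\label{eq:map2}
\end{gather}
Moreover, there is a positive, even, $1$-periodic measure $\mu$ with support $\mathbb Z+[-b,b]$ such that
\begin{equation}\label{eq:map3}
\vt'(z)=2\ii z\int_0^\infty\frac{\dd\mu(\xi)}{z^2-\xi^2}\qquad(y>0).
\end{equation}
\end{lemma}

\begin{proof}
The principal branch of $\arcsin(\sin(\pi z)/\sigma)$ maps the half-strip $|x|<1/2$, $y>0$ conformally onto the half-strip $|\Re\vt|<\pi/2$, $\Im\vt>0$. It sends vertical sides into vertical sides. Reflection gives the extension and the stated values, and $\vt(z+1)=\vt(z)+\pi$.

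The point $\sin\vt(z)=\sin(\pi z)/\sigma$ lies on the centered ellipse with semi-axes $\cosh(\pi y)/\sigma\ge\cosh H(y)$ and $\sinh(\pi y)/\sigma=\sinh H(y)$. It is therefore not inside the image of the line $\Im\vt=H(y)$ under the sine. This proves $\Im\vt(z)\ge H(y)$, and $H(y)\ge\pi y$ is clear. Since also $\sinh\Im\vt(z)\le\cosh(\pi y)/\sigma$, the periodic function $\vt(z)-\pi z$ is bounded. The other two inequalities in \eqref{eq:map1} hold on the real axis, where we use that $\vt(x)-\pi x$ is nondecreasing on $[-b,b]$. The maximum principle extends them to the half-plane.

For \eqref{eq:map2} put $S=\sinh\pi y\ge\gamma$, $Q(t)=(1+S^2-t^2)^{1/2}$ and
\[
F(t)=\log(S+Q(t))-\log(1+t)+t .
\]
On $[0,\gamma]$ we have $Q\ge1$, so $F'(t)=\frac t{1+t}-\frac t{Q(Q+S)}\ge0$. Hence $H(y)-G_0+\gamma=F(\gamma)\ge F(0)=\pi y$.

Finally, let $\mu$ be the periodic extension of $\mathrm d\vt/\pi$ from $[-b,b]$. The partial fraction expansion of the cotangent and the symmetry of $\mu$ give
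\[
2z\int_0^\infty\frac{\dd\mu(\xi)}{z^2-\xi^2}
=\pi\int_{-b}^b\cot\pi(z-\xi)\dd\mu(\xi)
=\int_{-\pi/2}^{\pi/2}\frac{\sin\pi z\cos\pi z}{\sin^2\pi z-\sigma^2\sin^2\varphi}\dd\varphi .
\]
At $z=\ii y$ the last integral equals $-\ii H'(y)=-\ii\vt'(\ii y)$. The identity theorem yields \eqref{eq:map3}.
\end{proof}

We now split the coefficients. Let $M=2k$. For $\Im Z\ge0$ write $\sqrt Z=x+\ii y$ with $x,y\ge0$, and put
\[
\Psi(Z):=aZ-\ii M\vt(\sqrt Z).
\]
By \eqref{eq:map3},
\begin{equation}\label{eq:Psi}
\Psi'(Z)=a+M\int_0^\infty\frac{\dd\mu(\xi)}{Z-\xi^2}.
\end{equation}
By \eqref{eq:map1}, $|\e^{-\Psi(Z)}|\le\e^{-a\Re Z-\pi My}$. This decays exponentially in $\sqrt{|Z|}$ on every quarter-plane $\{\Re Z\ge-C,\ \Im Z\ge0\}$. For real $Z_0$ and a real polynomial $P$, the number
\[
J(Z_0,P):=\frac{2a}{\pi M}\Im\int_{Z_0}^\infty P(Z)\,\e^{-\Psi(Z)}\dd Z
\]
is thus the same for all paths that tend to infinity within such a quarter-plane. On the intervals $(-\infty,0]$ and $[b^2,(1-b)^2]$, the function $\e^{-\Psi}$ takes the real values
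\begin{equation}\label{eq:real}
\e^{-\Psi(-y^2)}=\e^{ay^2-MH(y)},\qquad\e^{-\Psi(x^2)}=(-1)^k\e^{-ax^2-MG(x)} .
\end{equation}
Hence $J(\cdot,P)$ is constant on each of these two intervals. We define
\[
\beta_M:=J(0,1),\quad\alpha_M:=(-1)^kJ(b^2,1),\quad
\beta'_M:=J(0,1-aZ),\quad\alpha'_M:=(-1)^kJ(b^2,1-aZ).
\]
Integration by parts gives $c_k(u)=-\frac2{\pi M}\int_0^b\sin(M\vt(x))\,u'(x)\dd x$. Substituting $Z=x^2$, we arrive at
\begin{equation}\label{eq:split}
c_k(f)=\beta_M-(-1)^k\alpha_M,\qquad-c_k(g)=\beta'_M-(-1)^k\alpha'_M .
\end{equation}

\begin{lemma}[Upper bounds]\label{lem:upper}
Let $X\in[1/2,1-b]$ and $Y>0$ be arbitrary. Put $\lambda=\sqrt aY$ and
\[
\bar\alpha_M:=\frac{2aw_M}{\pi M}\,\e^{-aX^2-MG(X)},\qquad
\bar\beta_M:=\frac{2\sqrt{\lambda^2+1/2}}{\sqrt\pi\,M}\,\e^{aY^2-MH(Y)} .
\]
Then
\begin{gather*}
|\alpha_M|\le\bar\alpha_M,\qquad|\alpha'_M-(1-aX^2)\alpha_M|\le aw_M\bar\alpha_M,\\
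|\beta_M|\le\bar\beta_M,\qquad|\beta'_M|\le(2+\lambda^2)\bar\beta_M,\qquad
|\beta'_M-(1+\lambda^2)\beta_M|\le(1+2\lambda)\bar\beta_M .
\end{gather*}
\end{lemma}

\begin{proof}
For the second line we integrate along the parabola $Z=(s/\sqrt a+\ii Y)^2$, $s\ge0$. There $|\mathrm dZ|=\frac2a\sqrt{\lambda^2+s^2}\dd s$, and $|\e^{-\Psi}|\le\e^{aY^2-MH(Y)}\e^{-s^2}$ by \eqref{eq:map1}. Let $\mathbb E$ denote the mean with respect to $\frac2{\sqrt\pi}\e^{-s^2}\mathrm ds$, so that $\mathbb Es^2=1/2$ and $\mathbb Es^4=3/4$. The Cauchy--Schwarz inequality gives
\[
|J(-Y^2,P)|\le\bar\beta_M\,(\mathbb E|P(Z)|^2)^{1/2}.
\]
The three claims follow, because
\[
\mathbb E|1-aZ|^2\le\mathbb E(1+\lambda^2+s^2)^2\le(2+\lambda^2)^2,\qquad
\mathbb E|aZ+\lambda^2|^2=\tfrac34+2\lambda^2\le(1+2\lambda)^2 .
\]

For the first line we integrate along $Z=X^2+\ii t$, $t\ge0$. There
\[
|\e^{-\Psi}|=\e^{-aX^2-MG(X)}\e^{-M\phi(t)},\qquad\phi(t):=\Im\vt(\sqrt Z)-G(X).
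\]
It suffices to show
\begin{equation}\label{eq:moments}
\int_0^\infty\e^{-M\phi}\dd t\le w_M,\qquad\int_0^\infty t\,\e^{-M\phi}\dd t\le w_M^2 .
\end{equation}
With $y=\Im\sqrt Z$ we have $t=2y\sqrt{X^2+y^2}$. Let $t_1\le1.51\gamma$ be the value belonging to $y=2\gamma/\pi$, and put $\nu=\gamma M$. By \eqref{eq:map1} and \eqref{eq:map2}, $\phi(t)\ge\pi y-\gamma$ for $t\ge t_1$. In particular, $\phi(t_1)\ge\gamma$. By \eqref{eq:Psi},
\[
\frac{\phi'(t)}t=\int_0^\infty\frac{\dd\mu(\xi)}{(X^2-\xi^2)^2+t^2}
\]
is decreasing, so $\phi$ is a concave function of $t^2$ with $\phi(0)=0$. If $\gamma>0$, it follows that $\phi(t)\ge\gamma t^2/t_1^2$ on $[0,t_1]$. If $\gamma=0$, then $t_1=0$. In both cases
\[
\int_0^{t_1}\e^{-M\phi}\dd t\le\frac{1.34\sqrt\nu}M,\qquad
\int_0^{t_1}t\,\e^{-M\phi}\dd t\le\frac{1.15\,\nu}{M^2}.
\]
For $t\ge t_1$ we use $\mathrm dt\le(2X+4y)\dd y$ and $t\dd t=(4X^2y+8y^3)\dd y$, together with $2X\le2-2b\le1+\gamma\le1+\nu/4$. Substituting $\pi My=2\nu+s$ and using $M\ge4$, we obtain
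\begin{align*}
\int_{t_1}^\infty\e^{-M\phi}\dd t&\le\frac{\e^{-\nu}}{\pi M}\Bigl(1+\frac\nu4+\frac{1+2\nu}\pi\Bigr)\le\frac1{2M},\\
\int_{t_1}^\infty t\,\e^{-M\phi}\dd t&\le\frac{\e^{-\nu}}{M^2}\Bigl(\frac{(1+\nu/4)^2(1+2\nu)}{\pi^2}+\frac{3+6\nu+6\nu^2+4\nu^3}{\pi^4}\Bigr)\\
&\le\frac1{M^2}\Bigl(\frac{1+2\nu}{\pi^2}+\frac{3+8\nu}{\pi^4}\Bigr)\le\frac{1+2\nu}{4M^2}.
\end{align*}
Since $w_M=(1+3\sqrt\nu)/(2M)$, adding the two parts proves \eqref{eq:moments}.
\end{proof}

\begin{lemma}[Positivity and lower bounds]\label{lem:lower}
The numbers $\alpha_M$ and $\beta_M$ are positive. Moreover,
\[
\beta_M\gtrsim\frac{\lambda_M}MB_M\quad\text{if }\lambda_M\ge1,\qquad\quad
\alpha_M\gtrsim\frac{aw_M}MA_M\quad\text{if }a\le4\pi M .
\]
\end{lemma}

\begin{proof}
Let $Z_0=-Y_M^2$ for $\beta_M$ and $Z_0=X_M^2$ for $\alpha_M$. We integrate along the path of steepest descent from $Z_0$.

\emph{The path.} If $b=1/2$ and $Z_0=1/4$, then $\Psi(Z)=aZ-\ii\pi M\sqrt Z$ and $\Psi'(Z_0)=a-\ii\pi M$. In all other cases $Z_0$ has a positive distance $\Delta$ from the set $\{\xi^2:\xi\in\operatorname{supp}\mu\}$. Then \eqref{eq:Psi} continues $\Psi$ to the disc $|Z-Z_0|<\Delta$. By \eqref{eq:real} and the choice of $Z_0$,
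\[
\Psi'(Z_0)=0,\qquad v:=-\Psi''(Z_0)=M\int_0^\infty\frac{\dd\mu(\xi)}{(Z_0-\xi^2)^2}>0 .
\]
In either situation there is an arc $Z(\tau)$ that leaves $Z_0$ into the upper half-plane and satisfies $\Psi(Z(\tau))=\Psi(Z_0)+\tau$ for small $\tau>0$. We continue it as the maximal solution of $Z'=1/\Psi'(Z)$. By \eqref{eq:Psi}, $\Im\Psi'<0$ in the upper half-plane, so $\Im Z(\tau)$ is strictly increasing.

With $\sqrt{Z(\tau)}=x+\ii y$, the arc satisfies
\begin{equation}\label{eq:arc}
2axy-M\Re\vt=\Im\Psi(Z_0),\qquad a(x^2-y^2)+M\Im\vt=\Re\Psi(Z_0)+\tau .
\end{equation}
In view of \eqref{eq:map1}, the first equation bounds $y$ where $x\ge1$, and the second bounds $y$ where $x\le1$. So $y$ and $\tau-ax^2$ are bounded along the arc. It follows that the arc exists for all $\tau>0$ and tends to infinity within a quarter-plane as above. Consequently $\beta_M=\frac{2a}{\pi M}B_MI$ and $\alpha_M=\frac{2a}{\pi M}A_MI$, where, for the respective arc,
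\begin{equation}\label{eq:I}
I=\int_0^\infty\e^{-s}\dd\Im Z(s)\ \ge\ \e^{-\tau}\Im Z(\tau)>0\qquad\text{for every }\tau>0 .
\end{equation}
This proves positivity.

\emph{A local estimate.} Suppose that $\Psi'(Z_0)=0$ and $|W|\le\Delta/2$, and put $\zeta=W/(Z_0-\xi^2)$. For $|\zeta|\le1/2$ we have $|\log(1+\zeta)-\zeta+\zeta^2/2|\le|\zeta|^2/3$. Hence
\[
\Psi(Z_0+W)-\Psi(Z_0)=M\int_0^\infty\bigl(\log(1+\zeta)-\zeta\bigr)\dd\mu(\xi)=-\frac v2W^2(1+\delta),\qquad|\delta|\le\frac23 .
\]
Consider a point of the arc with $|W|=\min\{\Delta/2,v^{-1/2}\}$. There $\tau\le5/6$ and $\Re W^2<0$, so $\Im W\ge|W|/\sqrt2$. By \eqref{eq:I},
\begin{equation}\label{eq:local}
I\gtrsim\min\{\Delta,v^{-1/2}\}.
\end{equation}

\emph{The term $\beta_M$.} Here $\Delta=Y_M^2$. The equation $\Psi'(Z_0)=0$ reads $a=M\int_0^\infty(Y_M^2+\xi^2)^{-1}\dd\mu$, so $v\le a/Y_M^2$. For $\lambda_M\ge1$, \eqref{eq:local} gives $I\gtrsim\lambda_M/a$, as required.

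\emph{The term $\alpha_M$ for $\gamma M\ge1$.} Write $X=X_M$. By \eqref{eq:R},
\[
\pi(X-b)\ge\pi(1-b-X)\ge\gamma-|\cos\pi X|\ge\frac{R^2}{2\gamma}\gtrsim\gamma ,
\]
so $\Delta\gtrsim\gamma$. Differentiating \eqref{eq:map3} at $X$ and using $X\ge1/2$, we find
\[
v\le4M\int_{\mathbb R}\frac{\dd\mu(\xi)}{(X-\xi)^2}=-4MG''(X)=\frac{4\pi^2M\gamma^2\sin\pi X}{R^3}\lesssim\frac M\gamma .
\]
Thus \eqref{eq:local} gives $I\gtrsim\min\{\gamma,\sqrt{\gamma/M}\}=\sqrt{\gamma/M}\gtrsim w_M$.

\emph{The term $\alpha_M$ for $\gamma M<1$.} Now $w_M\le2/M$, $G_0\le2/M$ and $1/2-b\le\gamma/2\le1/(2M)$. By \eqref{eq:arc} and \eqref{eq:map1}, $a\Im Z=M(\Re\vt-\pi/2)$ tends to infinity along the arc. We may therefore pick the point with $\Im Z=2xy=1/M$. There $0<\Re\vt-\pi/2\le4\pi/M$. So \eqref{eq:map1} gives $3/8\le x\le1/2+5/M$, and hence $y\le2/M$. Since $\Re\Psi(Z_0)\ge a/4$,
\[
\tau\le a\bigl(x^2-\tfrac14\bigr)+M(\pi y+G_0)\lesssim1 .
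\]
Now \eqref{eq:I} gives $I\gtrsim1/M\gtrsim w_M$.
\end{proof}

Let $D_m(u)$ be the uniform distance on $[-b,b]$ between an even function $u$ and the cosine polynomials in $2\pi x$ of degree at most $m/2$. If we restrict a trigonometric polynomial with frequencies in $\mathcal I_m$ to a line parallel to the first axis and take its even part, we obtain such a cosine polynomial. Using the axis itself gives
\begin{equation}\label{eq:restrict}
E_m(\kg)\ge D_m(f),\qquad E_m(\kd)\ge D_m(g).
\end{equation}
A single coefficient can underestimate $D_m$ by a factor of order $m$. We therefore sum a block of coefficients of equal sign. This is a classical device, compare Newman and Rivlin \cite{NR}.

\begin{lemma}[Blocks of coefficients]\label{lem:block}
Let $\lambda_m\ge1$ and $\omega>0$, and let $u$ be real, even and continuous. Let $K$ consist of all even or of all odd integers $k>m/2$.
\begin{enumerate}
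\item[(a)] If $c_k(u)\ge\omega\beta_{2k}$ for all $k\in K$, then $D_m(u)\gtrsim\omega V_{m+4}$.
\item[(b)] If $a\le4\pi m$ and $c_k(u)\ge\omega\alpha_{2k}$ for all $k\in K$, then $D_m(u)\gtrsim\omega U_{m+4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m'=m+4$ and $k_0=\min K$. For every cosine polynomial $Q$ of degree at most $m/2$ and every integer $L\ge1$,
\[
\sum_{i,j=0}^{L-1}c_{k_0+2i+2j}(u)=\frac1\pi\int_{-b}^b(u-Q)\,\e^{2\ii k_0\vt}\Bigl(\sum_{j=0}^{L-1}\e^{4\ii j\vt}\Bigr)^2\dd\vt .
\]
By Parseval's identity, the right-hand side has modulus at most $L\|u-Q\|_\infty$. Therefore
\begin{equation}\label{eq:block}
D_m(u)\ge L\,\min\{c_k(u):k\in K,\ 2k\le m'+8(L-1)\}.
\end{equation}

(a) Let $h=H(Y_{m'})$. Then $h\ge2/m'$ by \eqref{eq:lambda}. We choose $L=\lceil1/h\rceil\ge\frac12\coth h$. Every $M=2k$ in \eqref{eq:block} satisfies $m<M\le m'+8/h\le5m'$. By monotonicity, $\lambda_M\ge1$, $\lambda_M/M\ge\lambda_{m'}/(5m')$ and $H(Y_M)\le5h$. So \eqref{eq:shift} gives $B_M\ge\e^{-40}B_{m'}$, and Lemma~\ref{lem:lower} yields the claim.

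(b) We choose $L=\lceil\min\{m,1/G_0\}\rceil$, with $1/0=\infty$. By \eqref{eq:R}, $L\gtrsim\min\{\coth G(X_{m'}),2m'+1\}$. Every $M=2k$ in \eqref{eq:block} satisfies $m<M\le9m'$ and $(M-m')G_0\le8$. Hence $w_M/M\gtrsim w_{m'}/m'$, and $A_M\ge\e^{-8}A_{m'}$ by \eqref{eq:shift}. Again Lemma~\ref{lem:lower} yields the claim.
\end{proof}

\subsection{Gaussian Kernel}

We can now prove the main result. By \eqref{eq:lambda}, the condition $\lambda_m\ge1$ below follows from the condition $\eta\ge1$ of \cite{WNS}.

\begin{theorem}\label{thm:gauss}
Let $d\ge1$, $\ell>0$ and $0<b\le1/2$, let $m\ge4$ be even, and let $\eps_m$ be given by \eqref{eq:eps}. Then
\[
\|\kg_\ERR\|_\infty\le(1+\eps_m)^d-1 .
\]
If $\lambda_m\ge1$, the smallest error over all Fourier coefficients satisfies
\[
E_m(\kg)\gtrsim\eps_{m+4}\gtrsim b^4\eps_m .
\]
If $\lambda_m<1$, then $E_m(\kg)\gtrsim1$.
\end{theorem}

\begin{proof}
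We apply Lemma~\ref{lem:upper} with $X=X_m$ and $Y=Y_m$ to all $M=m+2j$, $j\ge0$. The definitions give
\[
\bar\alpha_M\le\bar\alpha_m\Bigl(\frac mM\Bigr)^{3/2}\e^{-2jG(X)},\qquad
\bar\beta_M\le\bar\beta_m\,\e^{-2jH(Y)} .
\]
Moreover, $2+4\sum_{j\ge1}\e^{-2jt}=2\coth t$ and $\sum_{j\ge1}(1+2j/m)^{-3/2}\le m$. Thus \eqref{eq:alias} and \eqref{eq:split} yield
\begin{equation}\label{eq:sum}
\|f-f_\F\|_\infty\le2\min\{\coth G(X),2m+1\}\,\bar\alpha_m+2\coth\bigl(H(Y)\bigr)\,\bar\beta_m=\eps_m .
\end{equation}
Since $0\le f\le1$, expanding the tensor product proves the upper bound.

Let $\lambda_m\ge1$. For odd $k$, the coefficient $c_k(f)=\alpha_{2k}+\beta_{2k}$ is a sum of two positive terms. Lemma~\ref{lem:block} gives $D_m(f)\gtrsim V_{m+4}$, and also $D_m(f)\gtrsim U_{m+4}$ if $a\le4\pi m$. If $a>4\pi m$, then $a\ge2\pi(m+4)$, and $U_{m+4}\lesssim V_{m+4}$ by Lemma~\ref{lem:compare}(a). With Lemma~\ref{lem:compare}(c) we conclude
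\begin{equation}\label{eq:Df}
D_m(f)\gtrsim\eps_{m+4}\gtrsim b^4\eps_m .
\end{equation}
The lower bound follows from \eqref{eq:restrict}.

Finally, let $\lambda_m<1$, and let $M\ge m$ be the largest even integer with $\lambda_M<1$. By \eqref{eq:lambda}, $\tanh H(Y_M)\le2/M\le1/2$. Hence $H(Y_{M+6})\le\frac52H(Y_M)\lesssim1/M$, which implies $B_{M+6}\gtrsim1$ and $V_{M+6}\gtrsim1$. The previous case gives $E_m(\kg)\ge E_{M+2}(\kg)\gtrsim V_{M+6}\gtrsim1$.
\end{proof}

\begin{remark}\label{rem:closed}
The inequality in \eqref{eq:sum} holds for all $X\in[1/2,1-b]$ and $Y>0$, so the minimizers need not be computed. Take $X=1/2$ and $Y=\pi m/(2a)$, and use $H(y)\ge\pi y$. Then the upper bound of Theorem~\ref{thm:gauss} holds with $\eps_m$ replaced by
\begin{equation}\label{eq:closed}
\frac{4aw_m}{\pi m}\min\Bigl\{\frac1\gamma,\,2m+1\Bigr\}\,\e^{-a/4}\tan^m\frac{\pi b}2
+\frac{4\sqrt{\eta^2+1/2}}{\sqrt\pi\,m}\coth\Bigl(\frac{2\eta^2}m\Bigr)\e^{-\eta^2}.
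\end{equation}
For $b=1/2$ these two terms equal $U_m$ and $V_m$.
\end{remark}

\subsection{Derivative Gaussian Kernel}

The derivative kernel requires more care, because the factor $1-aX^2$ in Lemma~\ref{lem:upper} changes sign as $\ell$ varies. We use a second variable to cover the affected length-scales.

\begin{theorem}\label{thm:der}
For all $d$, $\ell$, $b$ and $m$ as in Theorem~\ref{thm:gauss},
\[
\|\kd_\ERR\|_\infty\le d\,(1+\eps_m)^{d-1}\bigl(\eps'_m+\eps_m/\e\bigr).
\]
There is an absolute constant $\Lambda$ such that $E_m(\kd)\gtrsim b^6\eps'_m$ whenever $d\ge2$ and $\lambda_m\ge\Lambda$.
\end{theorem}

\begin{proof}
Take $X=X_m$ and $Y=Y_m$ in Lemma~\ref{lem:upper}. For $M\ge m$ we get $|\alpha'_M|\le(1+aX_m^2+aw_m)\bar\alpha_M$ and $|\beta'_M|\le(2+\lambda_m^2)\bar\beta_M$. Summing as in \eqref{eq:sum} gives $\|g-g_\F\|_\infty\le\eps'_m$. Replacing $g_\F$ by $g$ therefore changes $\kd_\F$ by at most $d(1+\eps_m)^{d-1}\eps'_m$. The resulting function equals
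\[
\sum_{S\subseteq\{1,\dots,d\}}\ \prod_{i\in S}(f_\F-f)(r_i)\ \sum_{j\notin S}g(r_j)\prod_{i\notin S\cup\{j\}}f(r_i).
\]
The term $S=\emptyset$ is $\kd$. Each inner sum has the form $t\e^{-t}$ with $t\ge0$, so it lies in $[0,1/\e]$. The remaining terms thus contribute at most $((1+\eps_m)^d-1)/\e\le d(1+\eps_m)^{d-1}\eps_m/\e$. This proves the upper bound.

Now let $\lambda_m\ge\Lambda$, where $\Lambda\ge6$ is sufficiently large. For each $M=2k>m$ we apply Lemma~\ref{lem:upper} with $X=X_M$ and $Y=Y_M$. By Lemma~\ref{lem:lower}, $\bar\beta_M\lesssim\beta_M$, and $\bar\alpha_M\lesssim\alpha_M$ if $a\le4\pi M$. If $a>4\pi M$, then Lemma~\ref{lem:compare}(a) gives
\[
|\alpha'_M|\le(1+2a)\bar\alpha_M\lesssim a^2\e^{-3a/16}B_M/M\lesssim\beta_M .
\]
Hence there is an absolute constant $C_0$, independent of $\Lambda$, such that
\begin{gather*}
\beta'_M\ge(\lambda_M^2-C_0\lambda_M)\beta_M\ge\tfrac12\lambda_m^2\beta_M,\\
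|\alpha'_M-(1-aX_M^2)\alpha_M|\le C_0aw_M\alpha_M\quad(a\le4\pi M),\qquad
|\alpha'_M|\le C_0\beta_M\quad(a>4\pi M).
\end{gather*}
Put $a_0=1/(2+2C_0)$. We distinguish three cases.

(I) Let $a\le a_0$. Then $\alpha'_M\ge\alpha_M/2$. For odd $k$, \eqref{eq:split} gives $-c_k(g)\ge\frac12(\lambda_m^2\beta_M+\alpha_M)$.

(II) Let $a\ge8$. Then $\eta\le m$, so $m\ge\Lambda/2$ by \eqref{eq:lambda}. For large $\Lambda$ we thus have $C_0w_M\le1/16$. If $a\le4\pi M$, it follows that
\[
-\alpha'_M\ge\Bigl(\frac a4-1-\frac a{16}\Bigr)\alpha_M\ge\frac a{16}\alpha_M .
\]
For every even $k>m/2$, \eqref{eq:split} now gives $-c_k(g)\ge\frac14\lambda_m^2\beta_M$. If $a\le4\pi m$, it also gives $-c_k(g)\ge a\alpha_M/16$.

In cases (I) and (II) we apply Lemma~\ref{lem:block} to $-g$. Since $\lambda_{m+4}\le2\lambda_m$, we get $D_m(g)\gtrsim(2+\lambda_{m+4}^2)V_{m+4}$. We also get $D_m(g)\gtrsim(1+a)U_{m+4}$, directly if $a\le4\pi m$ and from Lemma~\ref{lem:compare}(a) otherwise. Hence $E_m(\kd)\gtrsim\eps'_{m+4}\gtrsim b^4\eps'_m$.

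(III) Let $a_0<a<8$. Then $Y_m\ge2$, so $\eps'_m\lesssim U_m\le\eps_m$ by Lemma~\ref{lem:compare}(b). We have
\[
\kd(x,b,0,\dots,0)-f(b)\,\kd(x,0,0,\dots,0)=g(b)f(x).
\]
Forming the same combination of any approximation shows $2E_m(\kd)\ge g(b)D_m(f)$. Since $g(b)\ge a_0\e^{-2}b^2$, \eqref{eq:Df} completes the proof.
\end{proof}

\section{Variation of the Data Scaling}\label{sec:scaling}

We now evaluate the estimates for three choices of $b$ and compare them with earlier results.

\subsection{The Full Period}

\begin{corollary}\label{cor:cube}
Let $d=3$, $b=1/2$ and $\eta\ge1$, and let $\kappa_\F$ be the FFT interpolant of \cite{WNS}. Then
\begin{align*}
\|\kg_\ERR\|_\infty&\asymp E_m(\kg)\asymp\frac{\e^{-1/(8\ell^2)}}{\ell^2m}+\frac{\e^{-\eta^2}}\eta,\\
\|\kd_\ERR\|_\infty&\asymp E_m(\kd)\asymp\Bigl(1+\frac1{\ell^2}\Bigr)\frac{\e^{-1/(8\ell^2)}}{\ell^2m}+\eta\,\e^{-\eta^2}.
\end{align*}
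\end{corollary}

\begin{proof}
Here $\lambda_m=\eta$, $H(Y_m)=\pi Y_m=2\eta^2/m$ and $U_m=\frac{2m+1}{\pi\ell^2m^2}\e^{-1/(8\ell^2)}$. From $\coth t\ge1/t$ we get $V_m\gtrsim\e^{-\eta^2}/\eta$. The reverse estimate holds if $Y_m\le2$, and Lemma~\ref{lem:compare}(b) applies otherwise. So the right-hand sides are comparable to $\eps_m$ and $\eps'_m$. They are also bounded by an absolute constant.

The claims now follow from Theorems~\ref{thm:gauss} and~\ref{thm:der}, except for the lower bound for $\kd$ when $\eta<\Lambda$. In that case put $M=\lceil\Lambda\rceil m$. Then $\Lambda\le\lambda_M\lesssim1$, and $E_m(\kd)\ge E_M(\kd)\gtrsim V_M\gtrsim1$.
\end{proof}

For fixed $\ell$ and large $m$, the bound of Theorem~\ref{thm:gauss} behaves like $\frac6\pi\e^{-1/(8\ell^2)}/(\ell^2m)$. Compared with \eqref{eq:WNS}, this gains a factor of more than five for $\ell<1/2$, and a factor of order $\ell$ for large $\ell$. By Corollary~\ref{cor:cube}, no choice of coefficients can gain more than a further constant factor on the full period.

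\subsection{Prescaled Data}

Let $b<1/2$. Then $X_m$ is an interior point and $H(y)>\pi y$ for $y>0$. Hence
\[
A_m<\e^{-a(1-b)^2},\qquad B_m<\e^{-\eta^2},
\]
so both exponents in \eqref{eq:BGR} are improved. Theorem~\ref{thm:gauss} shows that $\max\{A_m,B_m\}$ is the true exponential size of the best error.

If $d$, $\ell$ and $b$ are fixed and $m\to\infty$, then Lemma~\ref{lem:compare}(b) applies, and $\e^{-a}\le A_m\e^{mG_0}\le\e^{-a/4}$. So $\|\kg_\ERR\|_\infty$ and $E_m(\kg)$ both have the exact order
\[
m^{-3/2}\tan^m(\pi b/2).
\]
The same holds for $\kd$ if $d\ge2$. For these two kernels, this sharpens the rate of \cite{H,AH}.

As an example, take $d=3$, the default grid size $m=32$ of \cite{WNS}, and length-scale $1$ before prescaling. Then $b=1/(2\sqrt3)$ and $\ell=1/\sqrt3$. The bound of \cite{WNS} for $\kg$ exceeds $0.67$. With the same frequencies and the coefficients of Section~\ref{sec:nfft}, formula \eqref{eq:closed} guarantees an error below $5\cdot10^{-12}$ on the prescaled data.

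\subsection{The Optimal Scaling}

We now fix $\varrho=ab^2$ and optimize over $b$. For $\theta>0$ let
\[
p(\theta):=\max_{1/2\le x<1}\bigl(\theta x^2+\log\sin\pi x\bigr),\qquad
q(\theta):=\max_{y>0}\bigl(\log\sinh\pi y-\theta y^2\bigr).
\]
Both functions are continuous. The first increases from $0$, and the second decreases from $+\infty$ to $-\infty$. So they agree at exactly one point $\theta_*$, and we put
\[
C_*:=\frac{\pi^2}{4\theta_*}\,\e^{-2p(\theta_*)} .
\]
Numerically, $\theta_*\approx1.80$ and $C_*\approx0.357$.

\begin{theorem}\label{thm:scaling}
Fix $d\ge1$ and $\varrho>0$, and let $a=\varrho/b^2$. As $m\to\infty$,
\[
\inf_{0<b\le1/2}E_m(\kg)=m^{\mathcal O(1)}\Bigl(\frac{C_*\varrho}m\Bigr)^{m/2}.
\]
For $b=b_m:=\sqrt{\varrho/(\theta_*m)}$, both $\|\kg_\ERR\|_\infty$ and $\|\kd_\ERR\|_\infty$ are at most $m^{\mathcal O(1)}(C_*\varrho/m)^{m/2}$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $d$ and $\varrho$, and $m$ is large. Put
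\[
T_m:=\Bigl(\frac{C_*\varrho}m\Bigr)^{m/2}=\Bigl(\frac{\pi b_m}2\Bigr)^m\e^{-mp(\theta_*)}.
\]
First let $b=b_m$, so that $a=\theta_*m$ and $mb^2$ is constant. For fixed $x\in[1/2,1)$, and uniformly for $y\ge\pi/(2\theta_*)$,
\[
G(x)=\log\frac{2\sin\pi x}{\pi b}+\mathcal O(b^2),\qquad
H(y)=\log\frac{2\sinh\pi y}{\pi b}+\mathcal O(b^2).
\]
Both $Y_m$ and the maximizer in $q(\theta_*)$ satisfy $\pi\le2\theta_*y\le\pi\coth\pi y$. Hence $B_m\asymp T_m$ and $Y_m\asymp1$. Inserting the maximizer in $p(\theta_*)$ gives $A_m\lesssim T_m$. All prefactors in $\eps_m$ and $\eps'_m$ grow at most polynomially in $m$. So Theorems~\ref{thm:gauss} and~\ref{thm:der} give the upper bounds.

Now let $b$ be arbitrary and $M=m+4$. By Theorem~\ref{thm:gauss} and $a\ge4\varrho$, either $E_m(\kg)\gtrsim1$ or
\[
E_m(\kg)\gtrsim\eps_M\gtrsim M^{-2}(A_M+B_M).
\]
If $b\ge b_M$, then $a\le\theta_*M$ and $G(x)\le\log(2\sin\pi x/\sin\pi b_M)$. Thus
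\[
A_M\ge\Bigl(\frac{\sin\pi b_M}2\Bigr)^M\e^{-Mp(\theta_*)}\gtrsim T_M .
\]
If $b\le b_M$, we substitute $y=bs$ and obtain
\[
B_M=\min_{s>0}\exp\Bigl(\varrho s^2-M\operatorname{arsinh}\frac{\sinh\pi bs}{\sin\pi b}\Bigr).
\]
The quotient increases with $b$, because $\sinh(\pi bs)/b$ increases and $\sin(\pi b)/b$ decreases. So $B_M$ is at least its value at $b=b_M$, which is comparable to $T_M$. Since $T_M\asymp m^{-2}T_m$, the lower bound follows.
\end{proof}

Thus the data should be scaled so that the length-scale becomes $\ell=(2\theta_*m)^{-1/2}\approx0.53/\sqrt m$. The error then decays like $\exp(-\frac m2\log m+\mathcal O(m))$, whereas \eqref{eq:BGR} cannot fall below $\e^{-\pi m/2}$. For univariate algebraic polynomials of degree $m$, \cite[Corollary~2.5]{AA} gives the same form of rate with the larger constant $\e/2\approx1.359$ in place of $C_*$.

\subsection{Size of the Fourier Coefficients}

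Fourier extensions can have very large coefficients, which would amplify the error of the NFFT. We exclude this for $\kg$ under a simple condition. It holds for fixed $\ell$ and large $m$. It also holds for the optimal scaling, where $\eta^2=\pi^2m/(4\theta_*)>m$.

\begin{proposition}
If $\eta^2\ge\max\{1,\gamma m\}$, then $\sup_{\mathbb R}|f_\F|\le C$ with an absolute constant $C$. Consequently, the coefficients of $\kg_\F$ satisfy $\sum_{\bm k}|\hat c_{\bm k}|\le(C\sqrt m)^d$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:upper} with $X=1/2$ and $Y=\pi m/(2a)$. Then $\lambda=\eta$ and $\pi Y=2\eta^2/m\ge2\gamma$. So \eqref{eq:map2} gives $H(Y)-G_0\ge\pi Y-\gamma\ge\eta^2/m$. Therefore
\[
\Sigma:=\sum_{k\ge m/2}|c_k(f)|\,\e^{2kG_0}\lesssim a\e^{-a/4}+\frac\eta m\Bigl(1+\frac m{\eta^2}\Bigr)\e^{\gamma m-\eta^2}\lesssim1,
\]
where the last step uses $\eta\le\sqrt m+\sqrt{\eta^2-\gamma m}$. The trigonometric polynomials $\cos2k\vt$ have modulus at most $\e^{2kG_0}$ on $\mathbb R$. If $b<1/2$, the same bound holds in a complex neighborhood of $(-1/2,1/2)$ that does not depend on $k$. By analytic continuation and continuity, the cosine series of $f$ represents $f$ on all of $[-1/2,1/2]$. The argument for \eqref{eq:alias} then gives $|f-f_\F|\le4\Sigma$ there. The second claim follows from Parseval's identity and the Cauchy--Schwarz inequality.
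\end{proof}

\section{Conclusion}

We have bounded the Fourier approximation error for the Gaussian kernel and its derivative kernel from above and from below. For fixed $d$ and $b$, and under the stated conditions on $\lambda_m$, the bounds agree up to constant factors, uniformly in the length-scale and the grid size. On the full period, equispaced interpolation is optimal up to a constant and the order $1/m$ cannot be improved. Changing only the scaling of the data and the precomputed coefficients gives superexponential convergence, and we have identified the optimal rate for the Gaussian.

The constants in the lower bounds and the dependence on $d$ have not been optimized. Our analysis assumes exact arithmetic, and we do not claim that the approximate Gaussian kernel matrix is positive semidefinite. It would be useful to know how much accuracy is lost if the Fourier coefficients are required to be nonnegative.

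\end{document}
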